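\documentclass{elsarticle}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\B}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Dbar}{\bar{\delta}}
\newcommand{\dt}{\tau}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Runge-Kutta weights and the worst-case accuracy of a regularized forward-backward sweep iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu \& Frank (\emph{J.~Comput.~Appl.~Math.}, 2021) discretized a regularized forward-backward sweep iteration with symplectic Runge-Kutta pairs. Without convexity in the control, the iteration can come to rest at a control that violates the maximum principle. In this article we determine the worst-case violation in the limit of small step size, assuming a compact control set, Lipschitz conditions in the state, positive weights $b_1,\dots,b_s$ and a sufficiently large regularization parameter. After normalization it depends only on the weights and the state dimension $d$. It is never zero, and it equals $\sum_i b_i^2$ if $2d\ge s$. For fixed $d$ it is of order $s^{-2}$ for the Gauss methods, and the best order possible with $s$ stages is $(2d/(2d+1))^s$. On a fixed, sufficiently fine mesh, splitting the stages into copies with geometric weights makes the limiting violation exponentially small in the number of copies.
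\end{abstract}

\end{frontmatter}

Li et al.~\cite{LiChTaE18} stabilized the forward-backward sweep iteration for optimal control by adding a penalty to the Hamiltonian, and Liu and Frank \cite{LiFr21} carried the convergence proof over to symplectic Runge-Kutta (RK) discretizations. In both papers, convergence means that the increments of the Hamiltonian tend to zero. A control at which the iteration rests satisfies an `extended' maximum principle, which Li et al.~note is weaker than Pontryagin's. In this paper we ask how far from Pontryagin's principle the discrete iteration can stop, and whether the choice of RK method matters.

One might expect all consistent methods to behave alike as the step size $\dt$ tends to zero. They do not. The scheme of \cite{LiFr21} has an independent control at each of its $s$ stages, but it penalizes only the change in a weighted \emph{average} over the stages. We show that, under the assumptions of \S\ref{sec:background} and for a large enough regularization parameter $\rho$, the worst-case limiting defect in the maximum condition as $\dt\to0$ is exactly
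\[
	\tfrac12\,\rho D^2\,\gamma_{2d}(b).
\]
Here $D$ bounds the variation of the Hamiltonian vector field over the control set, and $\gamma_{2d}(b)>0$ depends only on the weights and the state dimension. For the symplectic Euler and implicit midpoint methods $\gamma_{2d}=1$. In general $\gamma_{2d}(b)\le\sum_i b_i^2$, with equality if $2d\ge s$, and in every dimension we evaluate $\gamma_{2d}(b)$ up to factors depending only on $d$. Thus mesh refinement cannot remove the defect, whereas additional stages can, at an exponential rate that we determine.

Later analyses of the iteration use convexity in the control or a weaker optimality condition. Kerimkulov et al.~\cite{KeSiSz21} prove the rate $1/k$ for a class of stochastic problems that are convex in state and control. Sethi and \v{S}i\v{s}ka \cite{SeSi22} relate a variant to a gradient flow along which $H_u\to0$. For controls in a finite set, Li and Hao \cite{LiHa18} obtain a penalized update that leaves a control unchanged unless the gain exceeds a threshold proportional to $\rho$. This is the one-stage form of the effect studied here. Another family of methods reaches the maximum principle without convexity by changing the control only on a set whose measure is found by a line search \cite{MaPo75,ChLy82,Wa24}; on a fixed mesh the search ends when this set shrinks to a single cell \cite{Wa24}. For exact \emph{minimizers} of smooth Euler discretizations the defect does vanish with $\dt$ \cite{MoSh04}, so the obstruction we find belongs to the iteration.

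The underlying mechanism is that averaging convexifies, as in sliding controls \cite{Ga62}, the Shapley-Folkman-Starr theorem \cite{St69} and sum-up rounding \cite{SaBoDi12}. The error bounds of the last two are proportional to the largest weight, and so cannot be smaller than order $1/s$. The ratio $p/(p+1)$ that appears below is known from Schneider's theorem that $S+p\operatorname{conv}S$ is convex for compact $S\subset\R^p$ \cite{Sc75}, from overlapping Sierpi\'nski gaskets \cite{BrMoSi04} and, for $p=1$, from Kakeya's theorem on subsums of a series \cite{Ka14}.

We first recall the discrete iteration and define the defect (\S\ref{sec:background}). In Section \ref{sec:static} we introduce and evaluate the constant $\gamma_p(b)$. In Section \ref{sec:convergence} we prove that it is the sharp constant for the iteration, and we give rates on a fixed mesh for methods with split stages. Section \ref{sec:example} contains an example that can be solved by hand.

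\section{Background\label{sec:background}}
In this section we state our assumptions and write the iteration of \cite{LiFr21} in the form that we will use.

\subsection{Symplectic discretization of optimal control problems}
The problem is to minimize
\[
	J[u]=\Phi(x(T))+\int_0^T h(x,u)\,dt,\qquad \dot x=f(x,u),\quad x(0)=\xi\in\R^d,\quad u(t)\in\U .
\]
Throughout the paper $\U$ is a nonempty compact subset of a Euclidean space, possibly finite. We assume that $f$, $h$, $f_x$, $h_x$ are continuous, and that $\Phi$, $f$, $h$, $\Phi_x$, $f_x$, $h_x$ are Lipschitz in $x$ with constant $K>0$, uniformly in the control. The norm $\|\cdot\|$ is Euclidean. With $z=(x,\lambda)\in\R^{2d}$, the Hamiltonian and its gradient are
\[
	H(z,w)=\lambda\cdot f(x,w)-h(x,w),\qquad H_z=(H_x,H_\lambda).
\]

We use an $s$-stage RK method with coefficients $a_{ij}$ and weights $b_i>0$, $\sum_i b_i=1$, and step size $\dt=T/N$. Define
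\[
	\alpha=\max_{i,j}\frac{|a_{ij}|}{b_j},\qquad K_1=(K+1)e^{2KT},\qquad K_2=2K(K_1+1).
\]
We always impose the step size restriction
\begin{equation}\label{step}
	2\dt\alpha K_2\le1 .
\end{equation}
Given $z=(x,\lambda)$ and stage controls $u=(U_1,\dots,U_s)\in\U^s$, the stage values $Z_i=(X_i,\Lambda_i)$ of the symplectic pair solve
\begin{equation}\label{stages}
	X_i=x+\dt\sum_{j}a_{ij}H_\lambda(Z_j,U_j),\qquad
	\Lambda_i=\lambda+\dt\sum_{j}\frac{b_ja_{ji}}{b_i}H_x(Z_j,U_j).
\end{equation}
The reduced Hamiltonian and its gradient are (see \cite{Hager00} and \cite[\S2.2]{LiFr21})
\begin{equation}\label{Htau}
	H^\dt(z,u)=\sum_i b_i\bigl[\lambda\cdot f(X_i,U_i)-h(X_i,U_i)\bigr],\qquad
	H^\dt_z(z,u)=\sum_i b_iH_z(Z_i,U_i).
\end{equation}
A discrete control $\B u=(u_0,\dots,u_{N-1})$, $u_n\in\U^s$, determines $z_n=(x_n,\lambda_{n+1})$ by a forward and a backward sweep,
\begin{equation}\label{sweep}
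\begin{aligned}
	x_{n+1}&=x_n+\dt H^\dt_\lambda(z_n,u_n),& x_0&=\xi,\\
	\lambda_n&=\lambda_{n+1}+\dt H^\dt_x(z_n,u_n),& \lambda_N&=-\Phi_x(x_N).
\end{aligned}
\end{equation}
Its cost is $J^\dt[\B u]=\Phi(x_N)+\dt\sum_n\sum_i b_ih(X_i,U_i)$. Stage variables in step $n$ are those belonging to $(z_n,u_n)$, and we omit their index $n$.

All $z_n$ and $Z_i$ lie in a compact convex set $\Z$ that does not depend on the control, the method or the step size (see the Appendix). We fix $D>0$ such that
\[
	\|H_z(z,w)-H_z(z,w')\|\le D,\qquad z\in\Z,\quad w,w'\in\U .
\]

\subsection{The iteration and the defect in the maximum principle}
For a candidate $v\in\U^s$ in step $n$, write $\Dbar H^\dt|_n=H^\dt(z_n,v)-H^\dt(z_n,u_n)$, and similarly $\Dbar H^\dt_z|_n$. The iteration of \cite{LiFr21} computes \eqref{sweep} and then replaces each $u_n$ by a maximizer in
\begin{equation}\label{gain}
	g_n[\B u]=\max_{v\in\U^s}\Bigl\{\Dbar H^\dt|_n-\frac\rho2\bigl\|\Dbar H^\dt_z|_n\bigr\|^2\Bigr\}\ \ge0 .
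\end{equation}
We call $g_n$ the \emph{gain}. The iterates are denoted $\B u^{(k)}$, and ties may be broken arbitrarily. The basic estimate of \cite{LiChTaE18,LiFr21} is
\begin{equation}\label{descent}
	J^\dt[\B v]\le J^\dt[\B u]-\dt\sum_n\Bigl(\Dbar H^\dt|_n-C\bigl\|\Dbar H^\dt_z|_n\bigr\|^2\Bigr),
\end{equation}
with $v=v_n$ in step $n$. We need a constant that does not grow with the number of stages, and we verify in the Appendix that $C=Te^{2KT}+T(K/2+TK_2)e^{4KT}$ will do. For $\rho\ge2C$ it follows that
\begin{equation}\label{summable}
	G_k:=\dt\sum_n g_n[\B u^{(k)}]\le J^\dt[\B u^{(k)}]-J^\dt[\B u^{(k+1)}],\qquad
	\sum_{k\ge0}G_k\le\Delta J:=J^\dt[\B u^{(0)}]-\min J^\dt .
\end{equation}
Since $\Z$ is compact, $\Delta J$ is bounded in terms of the problem alone.

The discrete maximum principle requires $U_i$ to maximize $H(Z_i,\cdot)$ over $\U$ at every stage. We measure its violation by the \emph{defect}
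\[
	\theta_n[\B u]=\sum_i b_i\Bigl[\max_{w\in\U}H(Z_i,w)-H(Z_i,U_i)\Bigr],\qquad
	\Theta[\B u]=\dt\sum_n\theta_n[\B u].
\]
By \eqref{summable} the gains tend to zero. The question is what this implies for the defects.

\section{A static model of the maximization step\label{sec:static}}
If we set $\dt=0$ in \eqref{stages}, the maximization \eqref{gain} involves only the weights and the two functions $H(z_n,\cdot)$ and $H_z(z_n,\cdot)$. Accordingly, a \emph{static model} in $\R^p$ consists of a compact set $\U$ and continuous functions $\eta:\U\to\R$ and $y:\U\to\R^p$. Its diameter is that of $y(\U)$. For $u\in\U^s$ let $\eta_b(u)=\sum_ib_i\eta(U_i)$ and $y_b(u)=\sum_ib_iy(U_i)$, and define
\[
	\theta(u)=\max_{\U}\eta-\eta_b(u),\qquad
	g(u;\rho)=\max_{v\in\U^s}\Bigl\{\eta_b(v)-\eta_b(u)-\frac\rho2\|y_b(v)-y_b(u)\|^2\Bigr\}.
\]
Both are unchanged when constants are added to $\eta$ and $y$. We define
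\[
	\gamma_p(b)=\sup\{\theta(u)\ :\ g(u;2)=0\},
\]
where the supremum runs over all static models in $\R^p$ of diameter at most $1$. Rescaling $\eta$ and $y$ shows that in a model of diameter at most $D$,
\begin{equation}\label{scaled}
	g(u;\rho)=0\quad\Rightarrow\quad\theta(u)\le\tfrac12\rho D^2\gamma_p(b),
\end{equation}
and that the constant cannot be lowered.

\begin{theorem}\label{thm:weights}
Let $p\ge1$ and order the weights so that $b_1\ge\dots\ge b_s>0$. Put
\[
	R_i=\sum_{j\ge i}b_j,\qquad \kappa_p(b)=\max_{1\le i\le s}\Bigl(b_i-\frac{R_i}{p+1}\Bigr),\qquad q=\frac p{p+1}.
\]
\begin{enumerate}
\item[(i)] We have $b_s\le\gamma_p(b)\le\sum_ib_i^2$, with equality on the right if $p\ge s$.
\item[(ii)] We have $\kappa_p(b)/p\le\gamma_p(b)\le2p\,\kappa_p(b)$.
\item[(iii)] For any $s$ weights $b$, and for the geometric weights $b_i^*=(1-q)q^{i-1}/(1-q^s)$,
\[
	\gamma_p(b)\ge\frac1{p(p+1)}\,\frac{q^s}{1-q^s},\qquad \gamma_p(b^*)\le\frac{2q^s}{1-q^s}.
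\]
\end{enumerate}
\end{theorem}

We prove the three parts in turn. Write $\kappa=\kappa_p(b)$, and note that $\kappa\ge qb_s>0$. If each stage $i$ is assigned an index $V_i\in\{0,1,\dots\}$, we call $m_j=\sum_{i:V_i=j}b_i$ the \emph{load} of $j$. The standard basis vectors are $e_0,e_1,\dots$, and $w^*$ denotes a maximizer of $\eta$.

\subsection{Bounds independent of the dimension}
Suppose that $g(u;2)=0$ in a model of diameter at most $1$. Replacing the single control $U_i$ by $w^*$ gives $b_i[\eta(w^*)-\eta(U_i)]\le b_i^2$. Summing over $i$ yields $\gamma_p\le\sum_ib_i^2$.

For the lower bound take $\U=\{0,1\}$, $y(w)=w\in\R\subset\R^p$, $\eta(w)=b_sw$ and $u=0$. Any candidate has $m_1=0$ or $m_1\ge b_s$, so $b_sm_1-m_1^2\le0$. Hence $g(u;2)=0$, while $\theta(u)=b_s$.

For $p\ge s$ take $\U=\{0,\dots,s\}$ and $y(j)=e_j/\sqrt2$. These points have diameter $1$ and lie in an affine space of dimension $s$, which embeds isometrically in $\R^p$. Put $b_0=0$, $\eta(j)=-b_j$ and $U_i=i$, so that $\theta(u)=\sum_ib_i^2$. For a candidate with loads $m_j$, the expression maximized in $g(u;2)$ equals
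\[
	\sum_jb_j(b_j-m_j)-\frac12\sum_j(m_j-b_j)^2=\frac12\Bigl(\sum_jb_j^2-\sum_jm_j^2\Bigr).
\]
This is nonpositive, because merging positive weights increases the sum of their squares. This proves (i).

\subsection{Bounds in a fixed dimension\label{sec:fixed}}
For the upper bound in (ii) we solve a convexified problem and round its solution. Let $\nu=(\nu_0,\dots,\nu_p)$ be a probability vector. As in Graham's scheduling rule \cite{Gr69}, assign the stages in the order $i=1,\dots,s$, each to an index $j$ for which the current remainder $\nu_j-m_j$ is largest. Before stage $i$ is assigned the remainders sum to $R_i$, so afterwards the chosen one is at least $R_i/(p+1)-b_i\ge-\kappa$. At the end $m_j-\nu_j\le\kappa$ for all $j$. These differences sum to zero, so at most $p$ are positive. In a model of diameter at most $D$ we therefore have, for any $w_0,\dots,w_p\in\U$,
\begin{equation}\label{rounding}
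	\Bigl\|\sum_j(m_j-\nu_j)\,y(w_j)\Bigr\|\le p\kappa D .
\end{equation}

Given $u$, normalize so that $y_b(u)=0$ and $\eta_b(u)=0$. Let $P\subset\R^{p+1}$ be the convex hull of the points $(y(w),\eta(w))$, and let $(\bar y,\bar\eta)$ maximize $\eta-\frac\rho2\|y\|^2$ on $P$. This point also maximizes the linearization $\eta-\rho\,\bar y\cdot y$ on $P$. It is therefore a convex combination of points $(y(w),\eta(w))$ lying in the corresponding supporting hyperplane, and by Carath\'eodory's theorem $p+1$ such points suffice. Rounding the coefficients as above gives $v\in\U^s$ such that $(y_b(v),\eta_b(v))$ lies in the same hyperplane. Hence
\[
	\eta_b(v)-\frac\rho2\|y_b(v)\|^2=\bar\eta-\frac\rho2\|\bar y\|^2-\frac\rho2\|y_b(v)-\bar y\|^2 .
\]
Since $0\in P$, we may compare $(\bar y,\bar\eta)$ with $t\,(y(w^*),\theta(u))\in P$. Using \eqref{rounding},
\begin{equation}\label{candidate}
	\eta_b(v)-\frac\rho2\|y_b(v)\|^2\ge t\,\theta(u)-\frac\rho2D^2(t^2+p^2\kappa^2),\qquad 0\le t\le1 .
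\end{equation}
If $p\kappa\le1$, the choice $\rho=2$, $D=1$, $t=p\kappa$ shows that $g(u;2)=0$ implies $\theta(u)\le2p\kappa$. If $p\kappa>1$ the bound follows from (i).

For the lower bound let $\mathcal S\subset\R^{p+1}$ be the finite set of load vectors for the indices $0,\dots,p$. We first find a ball that misses $\mathcal S$. Let $i$ attain the maximum in $\kappa$, and put
\[
	\bar e=\frac1{p+1}\sum_{j=0}^pe_j,\qquad \chi(t)=(1-t)e_0+t\bar e,\qquad r=\kappa\sqrt{1+1/p}.
\]
Consider any $m\in\mathcal S$. If one of the stages $1,\dots,i$ is assigned to some $j\ge1$, then $m_j\ge b_i$. Otherwise $m_0\ge1-R_i+b_i$. In both cases one coordinate of $m-\chi(R_i)$ is at least $\kappa$. The coordinates sum to zero, so $\|m-\chi(R_i)\|\ge r$.

Now slide the ball towards $e_0$. The set of $t\in[0,R_i]$ with $\operatorname{dist}(\chi(t),\mathcal S)<r$ is relatively open, contains $0$, and does not contain $R_i$. Its supremum $t^*$ therefore satisfies $\operatorname{dist}(\chi(t^*),\mathcal S)\ge r$, and there is an $m^*\in\mathcal S$ with $\|\chi(t)-m^*\|<r$ along a sequence $t\uparrow t^*$. For $\ell=\chi(t^*)-m^*$ we obtain $\|\ell\|=r$ and, by differentiation, $\ell\cdot(\bar e-e_0)\ge0$. Since $\ell\cdot\bar e=0$,
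\begin{equation}\label{side}
	-\ell\cdot m^*=\ell\cdot(\bar e-m^*)=(1-t^*)\,\ell\cdot(\bar e-e_0)+r^2\ge0 .
\end{equation}
Take the $p$-dimensional model $\U=\{0,\dots,p\}$, $y(j)=e_j/\sqrt2$, $\eta(j)=\ell_j$, and let $u$ have load vector $m^*$. Then $g(u;2)=0$, because for all $m\in\mathcal S$
\[
	\ell\cdot(m-m^*)-\tfrac12\|m-m^*\|^2=\tfrac12\bigl(r^2-\|m-\chi(t^*)\|^2\bigr)\le0 .
\]
By \eqref{side}, $\theta(u)\ge\mu:=\max_j\ell_j$. The vector $\ell$ lies in the simplex whose vertices are the permutations of $(\mu,\dots,\mu,-p\mu)$, so $r\le\mu\sqrt{p(p+1)}$. Thus $\theta(u)\ge\kappa/p$, which completes the proof of (ii).

\subsection{Geometric weights and classical methods}
Note that $\kappa=\max_i(qR_i-R_{i+1})$, with $R_1=1$ and $R_{s+1}=0$. Setting $\omega=(p+1)\kappa$, we have $R_{i+1}+\omega\ge q(R_i+\omega)$ for every $i$. Hence $\omega\ge q^s(1+\omega)$, that is,
\[
	\kappa_p(b)\ge\frac1{p+1}\,\frac{q^s}{1-q^s}.
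\]
For the geometric weights $R_i=(q^{i-1}-q^s)/(1-q^s)$, and equality holds. Part (iii) now follows from (ii), and Theorem \ref{thm:weights} is proved.

By (i), equal weights give $\gamma_p=1/s$ in every dimension, and the classical fourth order method has $\gamma_p=5/18$ for $p\ge4$. The Gauss weights $\hat b_j$, in the order of their nodes, are symmetric and satisfy $c_1j/s^2\le\hat b_j\le c_2j/s^2$ for $j\le(s+1)/2$, with absolute constants $c_1,c_2>0$ \cite[\S15.3]{Sz75}. If $b_i=c_2t/s^2$, then $t\le(s+1)/2$ and every $\hat b_j$ with $j<t$ is smaller than $b_i$, so $R_{i+1}\ge c_1t(t-1)/(2s^2)$. Therefore
\[
	(p+1)\kappa=\max_i\,(pb_i-R_{i+1})\le s^{-2}\max_{t\ge0}\bigl(pc_2t-\tfrac12c_1t(t-1)\bigr).
\]
With (i) and (ii) this gives $c_1s^{-2}\le\gamma_p\le c_3p^2s^{-2}$ for the Gauss methods, where $c_3$ is absolute.

{\bf Remark.} {\it It matters that the penalty is the square of an average. If it were replaced by $\sum_ib_i\|y(V_i)-y(U_i)\|^2$, the quadrature of the continuous penalty, then $u=0$ would have zero gain in the model $\U=\{0,1\}$, $y(w)=\eta(w)=w$, and the constant would be $1$ for all weights.}

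\section{Convergence analysis\label{sec:convergence}}
In this section we transfer Theorem \ref{thm:weights} to the iteration. This requires a version of \eqref{scaled} for small positive gains, and a comparison of \eqref{gain} with a static model.

\subsubsection*{Notation and identities}
With $Y_i=H_z(Z_i,U_i)$, the stage equations \eqref{stages} read
\begin{equation}\label{stagesQ}
	Z_i=z+\dt\sum_jb_jQ_{ij}Y_j,\qquad
	Q_{ij}=\begin{pmatrix}0&(a_{ij}/b_j)I\\ (a_{ji}/b_i)I&0\end{pmatrix}.
\end{equation}
Here $\|Q_{ij}\|\le\alpha$, and symplecticity of the pair is expressed by $Q_{ij}^T=Q_{ji}$. Substituting $\lambda=\Lambda_i-(\Lambda_i-\lambda)$ in \eqref{Htau} gives
\begin{equation}\label{generating}
	H^\dt(z,u)=\sum_ib_iH(Z_i,U_i)-\frac\dt2\sum_{i,j}b_ib_j\,Y_i\cdot Q_{ij}Y_j .
\end{equation}
For $u_n=(U_i)$ with stage values $Z_i$, and a candidate $v=(V_i)$, we put
\[
	\Delta_i=H_z(Z_i,V_i)-H_z(Z_i,U_i),\qquad E=\sum_ib_i\|\Delta_i\|\le D .
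\]

\subsubsection*{Estimates}
\begin{lemma}\label{lem:robust}
In a static model in $\R^p$ of diameter at most $D$, for all $u\in\U^s$, $\rho>0$ and $0<\eps\le1$,
\[
	\theta(u)\le(1+\eps)\tfrac12\rho D^2\gamma_p(b)+g+3D\sqrt{\rho g/\eps},\qquad g=g(u;\rho).
\]
\end{lemma}
\begin{proof}
Let $\sigma=(1+\eps)\rho$, let $v$ attain the maximum in $g(u;\sigma)$, and put $\Delta y=y_b(v)-y_b(u)$. Then
\begin{equation}\label{sandwich}
	\frac\sigma2\|\Delta y\|^2\le\eta_b(v)-\eta_b(u)\le g+\frac\rho2\|\Delta y\|^2,
\end{equation}
so $\|\Delta y\|^2\le2g/(\eps\rho)$. As is usual for a proximal step, we expand the penalty about $y_b(v)$. Maximality of $v$ then says that $g(v;\sigma)=0$ in the model with $\eta$ replaced by $\eta-\sigma\,\Delta y\cdot y$. Applying \eqref{scaled} to that model,
\[
	\eta(w^*)-\eta_b(v)-\tfrac12\sigma D^2\gamma_p(b)\le\sigma\,\Delta y\cdot\bigl(y(w^*)-y_b(v)\bigr)\le\sigma D\|\Delta y\|-\sigma\|\Delta y\|^2 .
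\]
Adding the right inequality of \eqref{sandwich} gives $\theta(u)\le\frac12\sigma D^2\gamma_p(b)+g+\sigma D\|\Delta y\|$. Finally $\sigma\|\Delta y\|\le\sqrt{8\rho g/\eps}$.
\end{proof}

\begin{lemma}\label{lem:freeze}
For every control $\B u$, step $n$ and candidate $v$,
\begin{align*}
	\Bigl|\Dbar H^\dt|_n-\sum_ib_i\bigl[H(Z_i,V_i)-H(Z_i,U_i)\bigr]\Bigr|&\le2\dt\alpha E^2,\\
	\Bigl\|\Dbar H^\dt_z|_n-\sum_ib_i\Delta_i\Bigr\|&\le2\dt\alpha K_2E .
\end{align*}
\end{lemma}
\begin{proof}
Let $Z_i'$, $Y_i'$ belong to $(z_n,v)$, and let $\zeta=\max_i\|Z_i'-Z_i\|$. By the Appendix, $H_z(\cdot,w)$ has Lipschitz constant $K_2$ on a convex set containing all these stage values. Thus $\|Y_i'-Y_i-\Delta_i\|\le K_2\zeta$, and \eqref{stagesQ} gives $\zeta\le\dt\alpha(E+K_2\zeta)$. By \eqref{step}, $\zeta\le2\dt\alpha E$ and $K_2\zeta\le E$. The second estimate follows from \eqref{Htau}.

For the first, \eqref{generating} and the symmetry of $Q$ give
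\[
	\Dbar H^\dt|_n=\sum_ib_i\Bigl[H(Z_i',V_i)-H(Z_i,U_i)-\tfrac12(Y_i'+Y_i)\cdot(Z_i'-Z_i)\Bigr].
\]
Averaging the Taylor expansions of $H(\cdot,V_i)$ about $Z_i$ and $Z_i'$, we find
\[
	\bigl|H(Z_i',V_i)-H(Z_i,V_i)-\tfrac12(Y_i'+Y_i+\Delta_i)\cdot(Z_i'-Z_i)\bigr|\le\tfrac12K_2\zeta^2 .
\]
The error in the first estimate is therefore at most $\frac12E\zeta+\frac12K_2\zeta^2\le E\zeta\le2\dt\alpha E^2$.
\end{proof}

\subsubsection*{The limit of small step size}
\begin{theorem}\label{thm:limit}
(a) Under the assumptions of \S\ref{sec:background}, let $\rho\ge2C$. There is a constant $c$, depending only on the problem, $D$, $\rho$ and $\alpha$, such that for every initial control, $0<\eps\le1$ and $M\ge1$,
\begin{align*}
	\limsup_{k\to\infty}\,\max_n\theta_n[\B u^{(k)}]&\le(1+\eps)\tfrac12\rho D^2\gamma_{2d}(b)+c\sqrt{\dt/\eps},\\
	\frac1M\sum_{k=0}^{M-1}\Theta[\B u^{(k)}]&\le(1+\eps)\tfrac12\rho TD^2\gamma_{2d}(b)+c\sqrt{(\dt+1/M)/\eps}.
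\end{align*}
(b) The constant is sharp for every RK method with positive weights and every $d$. Given $T,D,\rho>0$ and $0<\eps<1$, there is a problem with this $D$, with $K=D$, with $C^\infty$ data and with $\U$ an interval, which has the following property. For each sufficiently small $\dt$ there is an initial control such that, however ties are broken,
\[
	\theta_n[\B u^{(k)}]\ge(1-\eps)\tfrac12\rho D^2\gamma_{2d}(b)\qquad\text{for all $n$ and $k$.}
\]
\end{theorem}
In (b) the constant $C$ depends only on $D$ and $T$, so the examples cover the whole range $\rho\ge2C$ of (a). Letting $\dt\to0$ and then $\eps\to0$ gives the worst-case value stated in the introduction.

\begin{proof}
(a) Fix $n$ and consider the static model $\eta=H(z_n,\cdot)$, $y=H_z(z_n,\cdot)$ in $\R^{2d}$. Let $B$ bound $\|H_z\|$ on $\Z\times\U$. By \eqref{stagesQ}, $\|Z_i-z_n\|\le\dt\alpha B$. Hence $|\theta_n-\theta(u_n)|\le2\dt\alpha B^2$, and by Lemma \ref{lem:freeze},
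\begin{align*}
	\bigl|\Dbar H^\dt|_n-[\eta_b(v)-\eta_b(u_n)]\bigr|&\le2\dt\alpha(D^2+B^2),\\
	\bigl\|\Dbar H^\dt_z|_n-[y_b(v)-y_b(u_n)]\bigr\|&\le2\dt\alpha K_2(D+B).
\end{align*}
Both vectors in the second line have norm at most $2D$. It follows that $g(u_n;\rho)\le g_n+c'\dt$, and after enlarging $c'$, Lemma \ref{lem:robust} yields
\[
	\theta_n\le(1+\eps)\tfrac12\rho D^2\gamma_{2d}(b)+g_n+c'\dt+3D\sqrt{\rho(g_n+c'\dt)/\eps}.
\]
The first claim follows because $g_n[\B u^{(k)}]\to0$ and $\dt\le T$. For the second, sum over $n$ and $k$ and use the Cauchy-Schwarz inequality and \eqref{summable}.

(b) Choose a static model in $\R^{2d}$ of diameter at most $D$, and a $u$ with $g(u;\rho)=0$ and
\begin{equation}\label{nearsup}
	\theta(u)>(1-\eps)\tfrac12\rho D^2\gamma_{2d}(b).
\end{equation}
We may discard all controls other than $w^*,U_1,\dots,U_s$, and label these $0,\dots,s$, allowing duplicates. Normalize so that $y_b(u)=0$ and $\eta_b(u)=0$; then $\|y\|\le D$ and $\theta(u)=\max\eta$. Multiply $\eta$ by a factor less than $1$ for which \eqref{nearsup} still holds. Now
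\[
	F(v)=\eta_b(v)-\frac\rho2\|y_b(v)\|^2
\]
has maximum $0$, and every maximizer satisfies $y_b(v)=0$ and $\eta_b(v)=0$.

Write $y=(y^1,y^2)\in\R^d\times\R^d$ and define
\[
	f(x,w)=y^2(w),\qquad h(x,w)=-x\cdot y^1(w)-\eta(w),\qquad \Phi=0,\qquad \xi=0 .
\]
Then $H=z\cdot y(w)+\eta(w)$, we may take $K=D$, and $H^\dt_z(z,v)=y_b(v)$. If $y_b(u_n)=0$ for all $n$, then $z_n=0$ for all $n$, and the iteration maximizes in each step the function
\[
	F^\dt(v)=H^\dt(0,v)-\frac\rho2\|y_b(v)\|^2=F(v)+\dt\sum_{i,j}b_ia_{ij}\,y^1(V_i)\cdot y^2(V_j).
\]
There are finitely many $v$, so for small $\dt$ every maximizer of $F^\dt$ maximizes $F$. Start with a maximizer of $F^\dt$ in each step. By induction all iterates consist of such maximizers, and so satisfy $z_n=0$ and $\eta_b(u_n)=0$. As in (a), $\theta_n\ge\max\eta-2\dt\alpha D^2$, and for small $\dt$ the claimed bound follows from \eqref{nearsup}.

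It remains to replace the finite control set by $[0,s]$. Extend $y$ and $\eta$ smoothly, keeping them constant within distance $1/4$ of each integer and keeping $y$ in the convex hull of its original values. Then subtract $\mu\sin^2\pi w$ from $\eta$. If some $V_i$ is farther than $1/4$ from the integers, this lowers $F^\dt$ by at least $\frac12\mu\min_ib_i$. For large $\mu$, independent of $\dt\le T$, that exceeds the oscillation of the remaining terms. For any other noninteger $v$, rounding to the nearest integers strictly increases $F^\dt$. So the maximizers, and hence the iterates, are unchanged.
\end{proof}

\subsubsection*{Split stages on a fixed mesh}
Let $\beta_1,\dots,\beta_L$ be positive with sum $1$. \emph{Splitting} a method by $\beta$ means replacing each stage $i$ by $L$ copies $(i,l)$, with
\[
	b_{(i,l)}=b_i\beta_l,\qquad a_{(i,l),(j,l')}=a_{ij}\beta_{l'} .
\]
This leaves $\alpha$ unchanged, and by \eqref{stages} the copies share one stage value $Z_i$. For an uncontrolled differential equation the split method is the same integrator as before. In the control problem each copy has its own control.

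\begin{theorem}\label{thm:split}
Under the assumptions of \S\ref{sec:background}, let $\rho\ge2C$, and run the iteration with an $s$-stage method split by $\beta$. Put
\[
	\rho_\dt=\rho(1+2\dt\alpha K_2)^2+4\dt\alpha,\qquad
	\Gamma=\tfrac12\rho_\dt D^2\,\gamma_{2d}(\beta)\sum_{i=1}^sb_i^2 .
\]
Then, for every initial control and $M\ge1$,
\begin{gather}
	\limsup_{k\to\infty}\,\max_n\theta_n[\B u^{(k)}]\le\Gamma,\label{splitlimit}\\
	\frac1M\sum_{k=0}^{M-1}\Theta[\B u^{(k)}]\le2T\Gamma+\frac{s\,\Delta J}M+3D\sqrt{\frac{\rho_\dt T\,\Delta J}M}.\label{splitrate}
\end{gather}
\end{theorem}
\begin{proof}
The split method is the original method applied to the problem with control set $\U^L$ and data $\sum_l\beta_lf(x,w_l)$ and $\sum_l\beta_lh(x,w_l)$. That problem has the same constant $K$, so Lemma \ref{lem:freeze} applies to it. Write $U_i\in\U^L$ for the controls of the copies of stage $i$.

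Fix $n$ and $i$, and consider the static model $\eta=H(Z_i,\cdot)$, $y=H_z(Z_i,\cdot)$ on $\U$ with weights $\beta$. Change only $U_i$, to $V\in\U^L$. Then $\Delta_i=y_\beta(V)-y_\beta(U_i)$ and $E=b_i\|\Delta_i\|$, so Lemma \ref{lem:freeze} gives
\begin{equation}\label{onestage}
	g_n\ge\Dbar H^\dt|_n-\frac\rho2\bigl\|\Dbar H^\dt_z|_n\bigr\|^2
	\ge b_i\Bigl[\eta_\beta(V)-\eta_\beta(U_i)-\frac{\rho_\dt b_i}2\|\Delta_i\|^2\Bigr].
\end{equation}
Hence $g(U_i;\rho_\dt b_i)\le g_n/b_i$, and by Lemma \ref{lem:robust},
\[
	\theta(U_i)\le(1+\eps)\tfrac12\rho_\dt b_iD^2\gamma_{2d}(\beta)+g_n/b_i+3D\sqrt{\rho_\dt g_n/\eps}.
\]
Multiplying by $b_i$ and summing, we obtain $\theta_n\le(1+\eps)\Gamma+sg_n+3D\sqrt{\rho_\dt g_n/\eps}$. Letting $k\to\infty$ and then $\eps\to0$ proves \eqref{splitlimit}. With $\eps=1$, summation over $n$ gives
\begin{equation}\label{perstep}
	\Theta[\B u^{(k)}]\le2T\Gamma+sG_k+3D\sqrt{\rho_\dt TG_k},
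\end{equation}
and \eqref{splitrate} follows from \eqref{summable}.
\end{proof}

Take for $\beta$ the geometric weights with ratio $q=2d/(2d+1)$, and let $\eps>0$. Since $q\le e^{-1/(2d+1)}$, Theorem \ref{thm:weights}(iii) shows that $2T\Gamma\le\eps/2$ as soon as
\[
	L\ge(2d+1)\log\bigl(1+4\rho_\dt TD^2/\eps\bigr).
\]
One of the first $O(\eps^{-2})$ iterates then has $\Theta\le\eps$, and neither the mesh nor $\rho$ depends on $\eps$. For the split Euler method $\alpha=0$ and $\rho_\dt=\rho$, so \eqref{splitlimit} holds on every mesh with exactly the constant of Theorem \ref{thm:limit}.

For problems that are convex in the state, the defect also controls the cost. The next result gives the rate $1/k$ of \cite[Corollary 2.6]{KeSiSz21} in the deterministic discrete setting, up to the term $2T\Gamma$, with no convexity in the control.

\begin{corollary}
In Theorem \ref{thm:split} suppose that $f=A_0x+f_0(w)$ for a matrix $A_0$, that $h=h_1(x)+h_0(w)$, and that $h_1$ and $\Phi$ are convex. Then for $k\ge1$,
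\[
	J^\dt[\B u^{(k)}]-\min J^\dt\le2T\Gamma+c_0^2/k,\qquad c_0=s\sqrt{\Delta J}+3D\sqrt{\rho_\dt T}.
\]
\end{corollary}
\begin{proof}
Let $\delta$ denote the difference between quantities belonging to controls $\B v$ and $\B u$, take all adjoint variables from $\B u$, and let $i$ run over all stages of the split method. From \eqref{stages} and \eqref{sweep} we have the identity characteristic of symplectic pairs (cf.~\cite{SanzSerna16}),
\begin{align*}
	\lambda_{n+1}\cdot\delta x_{n+1}-\lambda_n\cdot\delta x_n
	&=\dt\sum_ib_i\bigl[\lambda_{n+1}\cdot\delta f(X_i,U_i)-H_x(Z_i,U_i)\cdot\delta x_n\bigr]\\
	&=\dt\sum_ib_i\bigl[\Lambda_i\cdot\delta f(X_i,U_i)-H_x(Z_i,U_i)\cdot\delta X_i\bigr].
\end{align*}
Summing over $n$ and using $\delta\Phi\ge-\lambda_N\cdot\delta x_N$,
\[
	J^\dt[\B u]-J^\dt[\B v]\le\dt\sum_{n,i}b_i\bigl[H(X_i+\delta X_i,\Lambda_i,V_i)-H(Z_i,U_i)-H_x(Z_i,U_i)\cdot\delta X_i\bigr]\le\Theta[\B u],
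\]
because $H$ is concave in $x$ and $H_x$ does not depend on the control. Put $r_k=J^\dt[\B u^{(k)}]-\min J^\dt-2T\Gamma$. By \eqref{perstep} and \eqref{summable}, $r_k\le c_0\sqrt{G_k}\le c_0\sqrt{r_k-r_{k+1}}$. If $r_k>0$, then $1/r_{j+1}-1/r_j\ge(r_j-r_{j+1})/r_j^2\ge c_0^{-2}$ for all $j<k$, whence $r_k\le c_0^2/k$.
\end{proof}

{\bf Remark.} {\it Our rates count sweeps and assume that \eqref{gain} is solved exactly. For the limiting bound less is needed. The construction of \S\ref{sec:fixed} provides a candidate $V$ in \eqref{onestage} for each $i$; for finite $\U$ it requires a concave quadratic program, a Carath\'eodory reduction and a greedy assignment. Suppose we accept the best of $u_n$ and these $s$ candidates. Then \eqref{summable} holds for the gains actually achieved. If $2d\,\kappa_{2d}(\beta)\le1$, then \eqref{onestage} and \eqref{candidate} with $t=2d\,\kappa_{2d}(\beta)$ give \eqref{splitlimit} with $4d\,\kappa_{2d}(\beta)$ in place of $\gamma_{2d}(\beta)$. The exponential decay in $L$ is thus retained without a combinatorial search.}

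\section{Illustration\label{sec:example}}
In this section we show the dependence on the weights for one fixed problem. Let
\[
	\dot x=u,\qquad x(0)=0,\qquad \U=\{0,1\},\qquad J[u]=\tfrac12\bigl(x(1)-\tfrac25\bigr)^2,
\]
with $\Phi$ continued linearly outside $[0,1]$. Start from $\B u=0$ and break ties in the same way in all steps. Then every step has the same load $m=\sum_ib_iU_i$, and $x_N=m$, $\lambda_n=\frac25-m$. The maximization \eqref{gain} replaces $m$ by the subset sum of the weights nearest to
\[
	m+(\tfrac25-m)/\rho .
\]
This map involves neither $N$ nor the $a_{ij}$. For the symplectic Euler and implicit midpoint methods $m\in\{0,1\}$, so $J^\dt\ge0.08$ on every mesh and for every choice of $\rho$, even one that varies between iterations. The minimum of $J^\dt$, however, is at most $\dt^2/8$.

For this problem \eqref{descent} holds with $C=1/2$, and we take $\rho=1$. The iteration then stops after one sweep, at the subset sum nearest to $2/5$. Table \ref{tab} lists the results. Since $H_x=0$, the values of $H_z$ lie on a line, and we split with the ratio $q=1/2$ belonging to $p=1$.

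\begin{table}[!htbp]
\begin{center}
\begin{tabular}{lccc}
\hline
Method & $m$ & $\Theta$ & $J^\dt$\\
\hline
Symplectic Euler, implicit midpoint & $0$ & $4.0\times10^{-1}$ & $8.0\times10^{-2}$\\
Gauss, $s=2$ & $1/2$ & $5.0\times10^{-2}$ & $5.0\times10^{-3}$\\
Gauss, $s=3$ & $4/9$ & $2.0\times10^{-2}$ & $9.9\times10^{-4}$\\
Split Euler, $L=10$, $q=1/2$ & $409/1023$ & $1.2\times10^{-4}$ & $1.9\times10^{-8}$\\
\hline
\end{tabular}
\caption{Final load, defect and cost for $\rho=1$. The values are the same for every $N$.\label{tab}}
\end{center}
\end{table}

\section{Summary}
In this article we have determined how far from the maximum principle the iteration of \cite{LiFr21} can stop, for compact control sets, positive weights and $\rho\ge2C$, under the Lipschitz conditions and step size restriction of \S\ref{sec:background}. As $\dt\to0$ the worst-case limiting defect is $\frac12\rho D^2\gamma_{2d}(b)$. In high dimension $\gamma_{2d}(b)=\sum_ib_i^2$, and equal weights are best. In fixed dimension, geometric weights achieve the optimal order $(2d/(2d+1))^s$. Splitting stages gives exponential decay in the number of copies on a fixed mesh, without a line search or a change in $\rho$. These are worst-case statements about the defect: they do not assert that the controls converge, and a particular problem may behave much better.

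\begin{thebibliography}{99}
\bibitem{LiChTaE18} Q.~Li, L.~Chen, C.~Tai, W.~E, Maximum principle based algorithms for deep learning, J.~Mach.~Learn.~Res.~18 (2018), arXiv:1710.09513.
\bibitem{LiFr21} X.~Liu, J.~Frank, Symplectic Runge-Kutta discretization of a regularized forward-backward sweep iteration for optimal control problems, J.~Comput.~Appl.~Math.~383 (2021) 113133, arXiv:1912.07028.
\bibitem{KeSiSz21} B.~Kerimkulov, D.~\v{S}i\v{s}ka, \L.~Szpruch, A modified MSA for stochastic control problems, Appl.~Math.~Optim.~84 (2021), arXiv:2007.05209.
\bibitem{SeSi22} D.~Sethi, D.~\v{S}i\v{s}ka, The modified MSA, a gradient flow and convergence, arXiv:2212.05784.
\bibitem{LiHa18} Q.~Li, S.~Hao, An optimal control approach to deep learning and applications to discrete-weight neural networks, Proc.~ICML (2018), arXiv:1803.01299.
\bibitem{MaPo75} D.~Q.~Mayne, E.~Polak, First-order strong variation algorithms for optimal control, J.~Optim.~Theory Appl.~16 (1975) 277--301.
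\bibitem{ChLy82} F.~L.~Chernousko, A.~A.~Lyubushin, Method of successive approximations for solution of optimal control problems, Optimal Control Appl.~Methods 3 (1982) 101--114.
\bibitem{Wa24} D.~Wachsmuth, A numerical solution approach for non-smooth optimal control problems based on the Pontryagin maximum principle, arXiv:2406.19010.
\bibitem{MoSh04} B.~S.~Mordukhovich, I.~Shvartsman, The approximate maximum principle in constrained optimal control, SIAM J.~Control Optim.~43 (2004) 1037--1062.
\bibitem{Ga62} R.~V.~Gamkrelidze, On sliding optimal states, Dokl.~Akad.~Nauk SSSR 143 (1962) 1243--1245.
\bibitem{St69} R.~M.~Starr, Quasi-equilibria in markets with non-convex preferences, Econometrica 37 (1969) 25--38.
\bibitem{SaBoDi12} S.~Sager, H.~G.~Bock, M.~Diehl, The integer approximation error in mixed-integer optimal control, Math.~Program.~133 (2012) 1--23.
\bibitem{Sc75} R.~Schneider, A measure of convexity for compact sets, Pacific J.~Math.~58 (1975) 617--625.
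\bibitem{BrMoSi04} D.~Broomhead, J.~Montaldi, N.~Sidorov, Golden gaskets: variations on the Sierpi\'nski sieve, Nonlinearity 17 (2004) 1455--1480.
\bibitem{Ka14} S.~Kakeya, On the partial sums of an infinite series, T\^ohoku Sci.~Rep.~3 (1914) 159--164.
\bibitem{Hager00} W.~W.~Hager, Runge-Kutta methods in optimal control and the transformed adjoint system, Numer.~Math.~87 (2000) 247--282.
\bibitem{Gr69} R.~L.~Graham, Bounds on multiprocessing timing anomalies, SIAM J.~Appl.~Math.~17 (1969) 416--429.
\bibitem{Sz75} G.~Szeg\H{o}, Orthogonal Polynomials, 4th ed., Amer.~Math.~Soc., 1975.
\bibitem{SanzSerna16} J.~M.~Sanz-Serna, Symplectic Runge-Kutta schemes for adjoint equations, automatic differentiation, optimal control, and more, SIAM Rev.~58 (2016) 3--33.
\end{thebibliography}

\section*{Appendix}
In this appendix we construct the set $\Z$ and prove \eqref{descent} with the stated constant. The arguments are of the same kind as those in \cite{LiChTaE18,LiFr21}; our concern is that the constants do not depend on the method.

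By \eqref{step}, $\dt\alpha K\le1/2$. The equations \eqref{stages} for the $X_i$, and then those for the $\Lambda_i$, are therefore contractions in the maximum norm over the stages. Their solutions are unique and depend continuously on $(z,u)$. Let $K_0=\max_w\|f(0,w)\|/K$. From $\|f\|\le K(\|x\|+K_0)$ and $\|H_x\|\le K(\|\lambda\|+1)$ we obtain
\[
	\|X_i\|+K_0\le2(\|x\|+K_0),\qquad \|\Lambda_i\|+1\le2(\|\lambda\|+1).
\]
In the sweeps \eqref{sweep}, each of $\|x_n\|+K_0$ and $\|\lambda_n\|+1$ thus grows by a factor of at most $1+2\dt K$ per step. In particular $\|\lambda_n\|+1\le K_1$, and we may take
\[
	\Z=\bigl\{(x,\lambda)\ :\ \|x\|\le2(\|\xi\|+K_0)e^{2KT},\ \|\lambda\|+1\le2K_1\bigr\}.
\]
On the convex set $\|\lambda\|+1\le2K_1$ we have
\[
	\|H_z(z,w)-H_z(z',w)\|\le K\|\lambda-\lambda'\|+(2K_1+1)K\|x-x'\|\le K_2\|z-z'\| .
\]
For fixed stage controls and $\|\lambda\|+1\le K_1$, it follows from \eqref{stagesQ} and \eqref{step} that the stage values have Lipschitz constant $2$ with respect to $z$. Hence $H^\dt_z$ has Lipschitz constant $2K_2$ there. In the same way $H^\dt_\lambda$, which does not depend on $\lambda$, has Lipschitz constant $2K$ in $x$.

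Now let $\delta x_n$ be the difference of the states belonging to $\B v$ and $\B u$, let $z_n$ belong to $\B u$, and put $S=\dt\sum_n\|\Dbar H^\dt_z|_n\|$. From
\[
	\|\delta x_{n+1}\|\le(1+2\dt K)\|\delta x_n\|+\dt\bigl\|\Dbar H^\dt_\lambda|_n\bigr\|
\]
we get $\|\delta x_n\|\le e^{2KT}S$. For either control the running cost of step $n$ is $\dt(\lambda_{n+1}\cdot H^\dt_\lambda-H^\dt)$, evaluated with the multiplier $\lambda_{n+1}$ of $\B u$. Summation by parts and \eqref{sweep} give
\begin{multline*}
	J^\dt[\B v]-J^\dt[\B u]=\Phi(x_N+\delta x_N)-\Phi(x_N)-\Phi_x(x_N)\cdot\delta x_N\\
	-\dt\sum_n\bigl[H^\dt(x_n+\delta x_n,\lambda_{n+1},v_n)-H^\dt(z_n,u_n)-H^\dt_x(z_n,u_n)\cdot\delta x_n\bigr].
\end{multline*}
By Taylor's theorem the term in square brackets is at least $\Dbar H^\dt|_n-\|\Dbar H^\dt_x|_n\|\,\|\delta x_n\|-K_2\|\delta x_n\|^2$. Therefore
\[
	J^\dt[\B v]-J^\dt[\B u]\le-\dt\sum_n\Dbar H^\dt|_n+\bigl(e^{2KT}+(K/2+TK_2)e^{4KT}\bigr)S^2 .
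\]
Since $S^2\le T\dt\sum_n\|\Dbar H^\dt_z|_n\|^2$, this proves \eqref{descent}.

\end{document}
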